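\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ba}{\boldsymbol a}\newcommand{\bc}{\boldsymbol c}
\newcommand{\be}{\boldsymbol e}\newcommand{\bh}{\boldsymbol h}
\newcommand{\bo}{\boldsymbol o}\newcommand{\bu}{\boldsymbol u}
\newcommand{\bw}{\boldsymbol w}\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}\newcommand{\bz}{\boldsymbol z}
\newcommand{\bC}{\boldsymbol C}\newcommand{\bE}{\boldsymbol E}
\newcommand{\bH}{\boldsymbol H}\newcommand{\bI}{\boldsymbol I}
\newcommand{\bL}{\boldsymbol L}\newcommand{\bP}{\boldsymbol P}
\newcommand{\bS}{\boldsymbol S}\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bet}{\boldsymbol\eta}\newcommand{\bphi}{\boldsymbol\phi}
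\newcommand{\bzeta}{\boldsymbol\zeta}\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}\newcommand{\HH}{\mathbb H}
\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\vol}{\operatorname{vol}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}[1]{\bigskip\noindent\underline{\textbf{Proof of #1}}\par\nopagebreak\smallskip}

\title{\bf Sketching and Stacking under Non-Vanishing Noise: Sharp Posterior
Contraction Rates and the Exact Range of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies stacked Gaussian process (GP) regression on randomly sketched
predictors, when the predictors are noisy copies of points on a $d$-dimensional manifold.
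The available posterior consistency theorem for this method needs the predictor noise to
vanish in norm and gives no rate. We determine how much noise the method tolerates. Let
$n$ be the sample size, $m$ the sketching dimension and $v$ the expected squared norm of
the noise. For isotropic Gaussian noise and $m\to\infty$, consistency is achievable if and
only if $v/m\to0$ and $\log(1+v)=o(\log n)$. In particular, the noise may diverge in norm.
For regression functions of smoothness $s<1+d/2$, the best contraction rate is
\[
n^{-s/(2s+d)}+\Big\{\frac{\log(1+\sqrt v)}{\log n}\Big\}^{s}
+\Big(\frac vm\Big)^{\min(s,1)/2}.
\]
The upper and lower bounds agree up to constants, except in the window
$v=n^{-2/(2s+d)+o(1)}$, where a logarithmic gap may remain. The upper bound is attained by
Mat\'ern kernels, is free of the number of predictors, and extends to general sub-Gaussian
noise. The lower bound covers every scale mixture of squared exponential kernels, with
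arbitrary data-driven tuning and stacking weights. Stacking over a fixed grid of tuning
parameters gives a predictive distribution that attains the upper rate adaptively.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the accuracy of predictive inference from a high-dimensional predictor that has
been compressed by random sketching. The response $y\in\R$ and the predictor $\bx\in\R^p$
are linked through an unobserved point $\bo$ of a $d$-dimensional manifold,
\begin{align}\label{eq:model}
\bx=\bphi(\bo)+\bet,\qquad y=h(\bo)+\epsilon .
\end{align}
Gailliot, Kal, Peng and Guhaniyogi \cite{GKPG} draw $K$ random $m\times p$ matrices, fit a
conjugate GP regression to each set of sketched predictors, and combine the fits by
predictive stacking \cite{Yao}. Their main result, Theorem 2.4, states that the stacked
posterior is consistent for a Lipschitz regression function and the squared exponential
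kernel. It assumes that $\max_i\|\bet_i\|\to0$ in probability, and that certain kernel
matrices have bounded row sums. The second assumption describes an expanding domain. On a
compact manifold with a fixed length-scale, the row sums are of order $n$. The theorem gives
no rate, and it does not cover the exponential kernel used in their data analysis.

A substantial literature treats predictors that lie exactly on the manifold. Yang and Dunson
\cite{YD} prove that a rescaled GP contracts at the rate $n^{-s/(2s+d)}$, up to logarithms,
for smoothness $s\le2$. Guhaniyogi and Dunson \cite{GD} carry this rate over to sketched
predictors, and discuss noise through the size of a single sketched coordinate. Rosa et al.\
\cite{Rosa} obtain rates for Mat\'ern processes on manifolds. Tang et al.\ \cite{Tang} allow
every $s>0$ and unknown $d$, with a logarithmic factor whose exponent grows with the ambient
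dimension. These rates are all for $\bet=0$.

A second line of work concerns kernel methods with noisy inputs. Bing, He and Wang
\cite{Bing} bound the risk of kernel ridge regression by the noiseless risk plus the input
error, measured through the kernel. For raw predictors and a fixed kernel, this again calls
for vanishing noise. El Karoui \cite{EK} describes kernel matrices built from signal plus
high-dimensional noise. Ghorbani et al.\ \cite{GMMM} and Donhauser, Wu and Yang \cite{DWY}
show that rotationally invariant kernels learn only polynomials of bounded degree when an
effective dimension grows like a power of $n$; see also Wang \cite{Wang}. The results of
\cite{GMMM,DWY} are the closest to our lower bound. They treat given kernels at given
scalings, and \cite{DWY} conjecture, for their design, that no scaling avoids the barrier.
They give no rates when the effective dimension is subpolynomial in $n$, which is the regime
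where consistency can hold.

This article goes beyond these results in three ways. \textbf{First}, we prove a contraction
rate for the stacked posterior at every noise level, with constants that do not depend on
$p$ or $m$ (Theorem~\ref{thm:upper}). \textbf{Second}, we prove a matching lower bound that
holds simultaneously for all scale mixtures of squared exponential kernels, however they are
chosen from the data (Theorem~\ref{thm:lower}). The same analysis replaces the sufficient
condition of \cite{GKPG} by a necessary and sufficient one (Theorem~\ref{thm:iff}).
\textbf{Third}, we show that stacking over a grid removes the need to know the smoothness,
the dimension or the noise level (Theorem~\ref{thm:adapt}).

Section~\ref{sec:motiv} explains why non-vanishing noise is the relevant case.
Section~\ref{sec:approach} describes the method and states the results.
Section~\ref{sec:sens} draws consequences for the design of the method, and
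Section~\ref{sec:conc} lists open questions. All proofs are in the Appendix.

\subsection{The Size of Noise in High Dimensions}\label{sec:motiv}
If each of $p$ predictors carries noise of variance $\tau^2$, the noise vector has expected
squared norm $v=p\tau^2$. The simulations described in \cite{GKPG} retain $1000$ predictors
with $\tau^2$ between $0.01$ and $0.1$, so that $v$ lies between $10$ and $100$. A sketch
with orthonormal rows shrinks the noise by about $\sqrt{m/p}$, but it shrinks the manifold
by the same factor. The sketched predictors therefore stay far from the sketched manifold,
and a perturbation of the noiseless posterior cannot describe this regime.

\section{Our Approach: Stacked Gaussian Processes on a Tube around the Manifold}
\label{sec:approach}
Let $\cD=\{(\bx_i,y_i):i=1,\dots,n\}$, $n\ge3$, be an i.i.d.\ sample from \eqref{eq:model}.
The error $\epsilon\sim N(0,\xi_0^2)$, $\xi_0>0$, is independent of $(\bo,\bet)$. The point
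$\bo$ has an arbitrary distribution on a fixed compact smooth $d$-dimensional submanifold
$\cN$ of a Euclidean space, without boundary. Derivatives on $\cN$ are taken in a fixed
finite atlas. The $C^s$ norm controls the derivatives up to order $\lceil s\rceil-1$ and the
H\"older constants, of exponent $s+1-\lceil s\rceil$, of the highest ones. Thus $s=1$ means
Lipschitz. We assume the following, for a constant $A\ge1$.
\begin{itemize}
\item[(A1)] $\|h\|_{C^s}\le A$. The map $\bphi$ and its partial derivatives up to order
$\lceil s\rceil+1$ are continuous with Euclidean norm at most $A$, and
$\|\bphi(\bo)-\bphi(\bo')\|\ge\|\bo-\bo'\|/A$.
\item[(A2)] For all $\gamma\ge2$ and all unit vectors $\ba$,
$(\E\|\bet\|^\gamma)^{1/\gamma}\le\sqrt{\gamma v}$ and
$(\E|\ba^T\bet|^\gamma)^{1/\gamma}\le\tau\sqrt\gamma$.
\end{itemize}
The noise may depend on $\bo$ and need not be centered. Assumption (A2) holds with
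$v=p\tau^2$ if $\bet\sim N(0,\tau^2\bI_p)$, and with $v=\tau^2$ if $\|\bet\|\le\tau$. The
quantities $p,m,v,\tau,\bphi,h$ and the law of $(\bo,\bet)$ may all change with $n$. Unless
stated otherwise, constants $c,C>0$ depend only on $\cN,A,s,\xi_0$ and the kernel order
$\nu$ below. We write
\[
b=\log(1+\sqrt v),\qquad \sigma=\tau+\sqrt{v/m}.
\]

\subsection{The Sketching Matrix}
As in \cite{GKPG}, let $\bP$ be obtained by orthonormalizing the rows of an $m\times p$
standard Gaussian matrix, $m\le p$, independently of the data. We regard any screening as
fixed in advance, so $p$ counts the retained predictors. We use the normalization
$\bS=\sqrt{p/m}\,\bP$, under which distances are nearly preserved; it only changes the
meaning of the length-scale. Put
\[
\bz=\bS\bx,\qquad \bu=\bu(\bo)=\bS\bphi(\bo),\qquad \bzeta=\bS\bet,\qquad \cU=\bu(\cN).
\]

\subsection{Prior and Posterior Distributions}
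The fitted model is $y_i\sim N(f(\bz_i),\xi^2)$, with
$f\mid\xi^2\sim GP(0,\xi^2\psi^2\delta_\theta)$ and prior density $1/\xi^2$ for $\xi^2$.
The correlation $\delta_\theta$ is either the squared exponential kernel
$e^{-\theta\|\bz-\bz'\|^2}$ or the Mat\'ern kernel of order $\nu\in(0,1)$,
\begin{align}\label{eq:matern}
\delta_\theta(\bz,\bz')=\int_0^\infty e^{-t\|\bz-\bz'\|^2}\mu_\theta(t)\,dt,\qquad
\mu_\theta(t)=\frac{(\theta^2/4)^\nu}{\Gamma(\nu)}\,t^{-1-\nu}e^{-\theta^2/(4t)} .
\end{align}
The order $\nu=1/2$ gives the exponential kernel $e^{-\theta\|\bz-\bz'\|}$. We write $\HH$
for the reproducing kernel Hilbert space (RKHS) of $\delta_\theta$.

Let $\bC=(\delta_\theta(\bz_i,\bz_j))_{i,j}$ and $\bc(\bz)=(\delta_\theta(\bz,\bz_i))_i$.
Given $\xi^2$ and $\cD$, the function $f$ is a GP with mean $\hat f(\bz)$ and variance
$\xi^2V(\bz)$, where
\[
\hat f(\bz)=\psi^2\bc(\bz)^T(\bI+\psi^2\bC)^{-1}\by,\qquad
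V(\bz)=\psi^2-\psi^4\bc(\bz)^T(\bI+\psi^2\bC)^{-1}\bc(\bz).
\]
The posterior of $\xi^2$ is the law of $\by^T(\bI+\psi^2\bC)^{-1}\by/\chi_n^2$, and the
predictive distribution is a Student $t$.

\subsubsection{Stacking}
For $k=1,\dots,K$, model $\mathcal M_k$ uses an independent sketch $\bS^{(k)}$ and
parameters $(\theta^{(k)},\psi^{2(k)})$. The stacked posterior $\Pi(\cdot\mid\cD)$ is the
law of $\bar f(\bx)=\sum_kw_kf_k(\bS^{(k)}\bx)$, where the $f_k$ are drawn independently
from their posteriors. The weights are nonnegative, sum to one, and may depend on the data
and the sketches in any way. With $G$ the law of $(\bo,\bx)$, the in-sample and
out-of-sample losses are
\[
\Delta_n=\frac1n\sum_{i=1}^n\{\bar f(\bx_i)-h(\bo_i)\}^2,\qquad
\Delta_G=\int\{\bar f(\bx)-h(\bo)\}^2\,dG .
\]
The posterior is \emph{consistent} for a loss $\Delta$ if $\E\,\Pi(\Delta>\rho\mid\cD)\to0$
for all $\rho>0$. Expectations are over both the data and the sketches.

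\subsection{Theoretical Analysis}
The results rest on two facts about radial kernels.
\begin{itemize}
\item[(A)] The RKHS contains a function that approximates $h$ at resolution $r$ on a tube
of radius $\sqrt v$ around the manifold, and that nearly ignores all but boundedly many
directions of the noise. The width of the tube multiplies its squared norm by at most
$e^{Cb/r}$.
\item[(B)] This price cannot be avoided. The noise damps frequency $\ell$ of the posterior
mean by $e^{-c\ell b}$ once $\ell b$ exceeds a multiple of $b+\log n$, whatever the tuning.
\end{itemize}
Since $n$ observations can pay a factor that is a power of $n$, the attainable resolution
is $b/\log n$.

We begin with (A). The first lemma reduces the sketched problem to boundedly many linear
features. The map $\bL$ appears only in the analysis.

\begin{lemma}\label{lem:sketch}
Assume (A1) and (A2). There are an integer $D\le C$ and a $D\times m$ matrix $\bL$,
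determined by $\bS$ and $\bphi$, such that for all $\gamma\ge2$,
\begin{align}\label{eq:moments}
(\E\|\bzeta\|^\gamma)^{1/\gamma}\le C\gamma\sqrt v,\qquad
(\E\|\bL\bzeta\|^\gamma)^{1/\gamma}\le C\gamma\sigma\,(1+\sqrt{\gamma/m}).
\end{align}
For each $\kappa\in(0,1/20]$ there is an event $\cB$, determined by $\bS$, with
$\PP(\cB^c)\le C_\kappa e^{-c_\kappa m}$, on which the following hold for all $\bo,\bo'$.
\begin{itemize}
\item[(i)] $\|\bu(\bo)-\bu(\bo')\|$ lies between $(1\pm\kappa)\|\bphi(\bo)-\bphi(\bo')\|$,
$\|\bu(\bo)\|\le C$ and $\|\bL\|_{\rm op}\le C$.
\item[(ii)] $\|\bL\bu(\bo)-\bL\bu(\bo')\|\ge\|\bo-\bo'\|/(2A)$, and
$h(\bo)=g(\bL\bu(\bo))$ for a function $g$ with $\|g\|_{C^s(\R^D)}\le C$.
\end{itemize}
The constant $C$ does not depend on $\kappa$.
\end{lemma}

The next lemma bounds the posterior risk of one model. It needs no condition on the design.

\begin{lemma}\label{lem:risk}
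Let $K=1$ and $|h|\le A$, and condition on $\bS$. For $F\in\HH$ and a finite nonempty set
$\mathcal Z\subset\R^m$, put
\[
\cR=\E\{F(\bz)-h(\bo)\}^2+\frac{\|F\|_\HH^2}{n\psi^2}+\frac{|\mathcal Z|}n
+2\psi^2\,\E\min_{\bz'\in\mathcal Z}\{1-\delta_\theta(\bz,\bz')\}.
\]
Then $\E\int\Delta\,d\Pi(\cdot\mid\cD)\le C(1+\psi^2)^2\cR$ for $\Delta=\Delta_n$ and for
$\Delta=\Delta_G$.
\end{lemma}

The main construction is a cutoff function that is exponentially close to one on a tube. Its
product with an oscillating function of $\bL\bz$ has an RKHS norm bounded independently
of $m$.

\begin{lemma}[Cutoff functions on a tube]\label{lem:cutoff}
Let $\delta_\theta$ be the Mat\'ern kernel. There is a constant $C_1$, not depending on
$\kappa$, such that the following holds on $\cB$. For every $R>0$ and integer $\ell\ge1$
there is $\chi:\R^m\to[0,1]$ with $\chi\ge1-(C_1\kappa)^\ell$ within distance $R$ of $\cU$,
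and
\[
\|\chi\cdot(q\circ\bL)\|_\HH^2\le(\theta R)^{-2\nu}(1+R^{-d})
\exp\Big\{C_1\ell+\frac{C_1(\Omega^2+\theta^2)R^2}{\kappa^5\ell}\Big\}
\]
for every entire $q$ on $\mathbb C^D$ that is real on $\R^D$ and satisfies
$|q(\bw)|\le e^{\Omega\|\im\bw\|}$. If $R\ge1$, the weaker condition
$|q(\bw)|\le e^{\Omega\|\bw\|}$ suffices.
\end{lemma}

Applying one cutoff to each dyadic frequency band of $g$ gives (A).

\begin{lemma}[Approximation under noise]\label{lem:approx}
Assume (A1), (A2) and $s<\nu+d/2$, and let $\delta_\theta$ be the Mat\'ern kernel with
$\theta$ within a factor two of $(1+v)^{-1/2}$. There are constants $\kappa$ and $B_0$ with
the following property. For every $r\in(0,1]$ with $r\ge B_0\sigma$ there is, on $\cB$, a
function $F\in\HH$, depending on $\bS$ but not on the data, with
\[
\|F\|_\HH^2\le Cr^{2s-2\nu-d}e^{Cb/r},\qquad
\E\big[1_\cB\{F(\bz)-h(\bo)\}^2\big]\le C\big(r^{2s}+\sigma^{2(s\wedge1)}\big).
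\]
\end{lemma}

We can now state the contraction rate. Define
\begin{align}\label{eq:rate}
\beta_n=\frac{b}{\log(e+b\,n^{1/(2s+d)})},\qquad
\varepsilon_n=\min\big\{1,\ n^{-s/(2s+d)}+\beta_n^s+\sigma^{s\wedge1}\big\}.
\end{align}

\begin{theorem}[Contraction rate]\label{thm:upper}
Assume (A1) and (A2), and use the Mat\'ern kernel with $\nu\le s<\nu+d/2$. Fix a
sufficiently large constant $B$, put $r=\min\{1,n^{-1/(2s+d)}+B(\beta_n+\sigma)\}$, and let
each $\theta^{(k)}$ and $\psi^{2(k)}$ be a deterministic number within a factor two of
\[
\theta=(1+v)^{-1/2}\qquad\text{and}\qquad
\psi^2=r^{2s}\Big(\frac{1+v}{r^2+v}\Big)^{\nu},
\]
respectively. Then for any stacking weights, both losses
$\Delta\in\{\Delta_n,\Delta_G\}$ and all $M>0$,
\[
\E\,\Pi(\Delta>M\varepsilon_n^2\mid\cD)\le CK\,(M^{-1}+e^{-cm}),
\]
where $C$ also depends on $B$.
\end{theorem}

Thus, for fixed $K$, the posterior contracts at the rate $\varepsilon_n$ as soon as
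$m\to\infty$, however slowly. Every $s<1+d/2$ is covered by some $\nu\in(0,1)$. The
exponential kernel covers $1/2\le s<(d+1)/2$, which includes Lipschitz functions when
$d\ge2$.

To establish (B) we use a large class of procedures and a simple model.

\medskip\noindent\textbf{Definition:} A \emph{radial stack} is a stacked posterior in which
$\psi^{2(k)}\delta_{\theta^{(k)}}(\bz,\bz')$ is replaced by
$\int e^{-t\|\bz-\bz'\|^2}\mu_k(dt)$. Here $\mu_k$ is a finite measure on $[0,\infty)$ that
may depend on the data and the sketches in any way. In the \emph{torus model}, $\bo$ is
uniform on $(\R/2\pi\mathbb Z)^d$,
$\bphi(\bo)=(\cos o_1,\sin o_1,\dots,\cos o_d,\sin o_d,0,\dots,0)^T$, and
$\bet\sim N(0,\tau^2\bI_p)$ is independent of $\bo$, with $v=p\tau^2>0$.

\medskip
By Schoenberg's theorem \cite{Sch}, these mixtures are exactly the continuous radial kernels
that are positive definite in every dimension. Radial stacks include the procedure of
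\cite{GKPG}, with its marginal likelihood tuning and cross-validated weights. Write
$\tilde f(\bx)=\sum_kw_k\hat f_k(\bS^{(k)}\bx)$ for the posterior mean.

\begin{lemma}[Damping of high frequencies]\label{lem:damp}
Consider the torus model with $|h|\le A$. There is a constant $C_2$ such that, if
$m\ge C_2(1+\sqrt v)\log n$, then with probability at least $1-CK/n$ every radial stack
satisfies
\[
\Big|\int\tilde f(\bx)\cos(\ell o_1)\,dG\Big|\le e^{-\ell b/4}\qquad
\text{for all integers }\ell\ge C_2(1+b^{-1}\log n).
\]
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $s>0$, $d$ and $K$, and put
\[
\underline\varepsilon_n=\min\big\{1,\ n^{-s/(2s+d)}+(b/\log n)^s+(v/m)^{(s\wedge1)/2}\big\}.
\]
There are $c>0$ and $n_0$, depending only on $s,d,K,\xi_0$, with the following property. In
the torus model, for all $n\ge n_0$, all $p,m,\tau$ and every rule for constructing a radial
stack, some $h$ with $\|h\|_{C^s}\le1$ satisfies
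\[
\E\,\Pi(\Delta_G\ge c\,\underline\varepsilon_n^2\mid\cD)\ge1/4 .
\]
\end{theorem}

In the torus model $\tau\le\sqrt{v/m}$, so the last terms of $\varepsilon_n$ and
$\underline\varepsilon_n$ have the same order. If $v=O(n^{-2/(2s+d)})$, then
$\beta_n\le\sqrt v$ is absorbed by the first term. If $v\ge n^{-2/(2s+d)+\alpha}$ for a
fixed $\alpha>0$, then $\beta_n=O(b/\log n)$. In both cases
$\varepsilon_n=O(\underline\varepsilon_n)$, so the rate is exact and the Mat\'ern stack is
rate optimal among all radial stacks. In the remaining window, $\beta_n\le b$ shows that
the two bounds differ by at most a factor of order $(\log n)^s$. The window has no effect
on consistency.

\begin{theorem}[Exact range of consistency]\label{thm:iff}
Let $K$ be fixed and $m\to\infty$, and consider the condition
\begin{align}\label{eq:iff}
\tau\to0,\qquad v/m\to0,\qquad \log(1+v)=o(\log n).
\end{align}
\begin{itemize}
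\item[(a)] Assume (A1), (A2) and \eqref{eq:iff}. Use the squared exponential kernel with
fixed $\psi^{2(k)}>0$, and let each $\theta=\theta_n^{(k)}$ be deterministic and bounded,
with $\theta v\to0$ and $\log(1/\theta)=o(\log n)$. An example is
$\theta=\{(1+v)\log n\}^{-1}$. Then the stacked posterior is consistent for both losses.
\item[(b)] In the torus model with $h(\bo)=e^{\cos o_1}$, if some sequence of radial stacks
is consistent for $\Delta_G$, then \eqref{eq:iff} holds.
\end{itemize}
\end{theorem}

Condition \eqref{eq:iff} implies $\varepsilon_n\to0$. Hence the exponential kernel is also
consistent in this range whenever $s\ge1/2$, by Theorem~\ref{thm:upper} applied with
$s=\nu=1/2$.

Under (A1), part (a) recovers the in-sample conclusion of \cite[Theorem 2.4]{GKPG} without
the row-sum conditions. Indeed, if $\max_i\|\bet_i\|=o_P(1)$, then truncating the noise at a
suitable level $\tau_n\to0$ leaves the sample unchanged with probability tending to one. Now
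$v=\tau_n^2\to0$, so a fixed $\theta$ is allowed. Their target $f_0(\bx_i)$, with $f_0$
Lipschitz and $f_0\circ\bphi=h$, differs from $h(\bo_i)$ by $O(\tau_n)$. Fixed designs are
also covered, since our bounds for $\Delta_n$ use only the average of the laws of
$(\bo_i,\bet_i)$.

The tuning in Theorem~\ref{thm:upper} depends on unknown quantities. For the predictive
distribution, stacking removes this dependence. Fit one Mat\'ern model for each pair
$(\theta,\psi^2)\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}^2$, and let $p_k(y\mid\bx)$ be
the predictive densities. Put $p_{\bw}=\sum_kw_kp_k$. Let $\hat{\bw}$ maximize the
logarithmic score $\sum_i\log p_{\bw}(y_i'\mid\bx_i')$ over the simplex, on an independent
hold-out sample of size $n$. Let $p_0(\cdot\mid\bo)$ be the $N(h(\bo),\xi_0^2)$ density, and
write $d_H^2(p,p')=\iint(\sqrt p-\sqrt{p'})^2\,dy\,dG$.

\begin{theorem}[Adaptation]\label{thm:adapt}
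Assume (A1), (A2) and $\nu\le s<\nu+d/2$. Then
$\E\,d_H^2(p_0,p_{\hat{\bw}})\le C(\varepsilon_n^2+e^{-cm})$.
\end{theorem}

\section{Sensitivity to the Noise Level and to $m$, $p$ and $K$}\label{sec:sens}
Table~\ref{tab:rates} lists the optimal rate for isotropic Gaussian noise when $m$ is large
enough for the term $(v/m)^{(s\wedge1)/2}$ to be negligible.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Total noise $v=p\tau^2$ & Optimal rate among radial stacks\\ \hline
$v\le n^{-2/(2s+d)}$ & $n^{-s/(2s+d)}$\\
$v=n^{-\alpha}$, $0<\alpha<2/(2s+d)$ & $(\sqrt v/\log n)^s$\\
$v$ of order one & $(\log n)^{-s}$\\
$v\to\infty$, $v=n^{o(1)}$ & $(\log v/\log n)^s$\\
$v\ge n^{\alpha}$, $\alpha>0$ & inconsistent\\ \hline
\end{tabular}
\caption{Contraction rates for $s<1+d/2$ and fixed $K$, from Theorems~\ref{thm:upper} and
\ref{thm:lower}.}\label{tab:rates}
\end{table}

The rate never improves when $m$ decreases, so the benefit of a random sketch is
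computational. A small sketch can nevertheless be enough. For $s\le1$ and $v$ of order one,
the rate of the unsketched GP is retained if and only if $m$ is at least of order
$\log^2n$. For $m=p$ the event $\cB$ is certain, and the term $e^{-cm}$ can be dropped from
the bounds.

The number of predictors enters only through $v$. Discarding coordinates that carry only
noise reduces $v$ and can move a problem up the table, which supports the screening step of
\cite{GKPG}. Adding models does not have this effect: Lemma~\ref{lem:damp} holds with
probability tending to one for any $K=o(n)$.

\section{Conclusion and Future Work}\label{sec:conc}
This article gives the exact range of Gaussian noise levels in which stacked GP regression
on sketched predictors can be consistent, and the best rate within that range. Several
questions remain. A logarithmic gap is left in the window $v=n^{-2/(2s+d)+o(1)}$, and the
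upper bound is limited to $s<1+d/2$. Our positive results use deterministic or hold-out
tuning. They do not cover marginal likelihood tuning or screening on the same responses.
Finally, the term $(b/\log n)^s$ is a lower bound for radial stacks, and we do not claim it
for all estimators. Sketches learned from the data may avoid it.

\section*{Appendix}

\pf{Lemma~\ref{lem:sketch}}
The covering argument for secants follows \cite{BW,Cl}. We use the random projection
inequality \cite[Lemma 5.3.2]{Ver}: for every unit vector $\ba$ and $t>0$,
\begin{align}\label{eq:JL}
\PP\big(\big|\|\bS\ba\|-1\big|>t\big)\le2e^{-cmt^2}.
\end{align}
Let $\mathcal S$ be the set of unit secants
$\{\bphi(\bo)-\bphi(\bo')\}/\|\bphi(\bo)-\bphi(\bo')\|$, and let $\rho$ be small. If
$\|\bo-\bo'\|\le\rho$, Taylor's formula and (A1) put the secant within $C\rho$ of a unit
tangent vector. The unit tangent vectors form a Lipschitz image of a fixed compact manifold
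of dimension $2d-1$. If $\|\bo-\bo'\|>\rho$, moving both points to a $\rho^2$-net of $\cN$
changes the secant by at most $C\rho$. So $\mathcal S$ has a $\rho$-net of size
$C\rho^{-4d}$ for all $\rho\le1$. Let $\ba_1,\dots,\ba_D\in\mathcal S$ be such a $1/2$-net,
and let $\bL$ have rows $(\bS\ba_j)^T$.

For unit vectors $\ba,\be$, inequality \eqref{eq:JL} bounds the $L^\gamma$ norm of
$\|\bS\be\|$ by $C\sqrt\gamma$. By polarization, it bounds the $L^\gamma$ norm of
$\langle\bS\ba,\bS\be\rangle-\langle\ba,\be\rangle$ by $C(\sqrt{\gamma/m}+\gamma/m)$. Apply
these conditionally on $\bet$, with $\be=\bet/\|\bet\|$, and use (A2). This gives
\eqref{eq:moments}.

Let $\mathcal T$ be the union of $\mathcal S$, $\mathcal S-\mathcal S$, and the ranges of
$\bphi$ and of its partial derivatives up to order $\lceil s\rceil$. This set is bounded,
and by (A1) it has $\rho$-nets of size $C\rho^{-8d}$. Define
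\[
\cB=\Big\{\sup_{\ba\in\mathcal T}\big|\|\bS\ba\|-\|\ba\|\big|\le\kappa\Big\}.
\]
Take nets $\mathcal T_j\subset\mathcal T$ of radius $2^{-j}\kappa/9$, $j\ge0$, and link each
$\ba\in\mathcal T_{j+1}$ to a nearest $\ba'\in\mathcal T_j$. Require
$|\|\bS\ba\|-\|\ba\||\le\kappa/9$ on $\mathcal T_0$, and
$\|\bS(\ba-\ba')\|\le(j+2)\|\ba-\ba'\|$ for each link at level $j$. By \eqref{eq:JL}, these
requirements fail with probability at most
\[
C_\kappa\Big(e^{-c_\kappa m}+\sum_{j\ge0}2^{8dj}e^{-cm(j+1)^2}\Big)
\le C_\kappa'e^{-c_\kappa'm}.
\]
When they hold, the distortion on the dense set $\bigcup_j\mathcal T_j$ is at most
$\{1+\sum_j(j+3)2^{-j}\}\kappa/9=\kappa$, so $\cB$ occurs.

Statement (i) is immediate on $\cB$. For $\be\in\mathcal S$, choose $j$ with
$\|\be-\ba_j\|\le1/2$. Then
\[
\|\bL\bS\be\|\ge\langle\bS\ba_j,\bS\be\rangle
\ge(1-\kappa)^2-\tfrac12(\tfrac12+\kappa)^2\ge\tfrac12 ,
\]
which is the first part of (ii). Write $\Gamma=\bL\bS\bphi$. For $s\le1$, the function
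$h\circ\Gamma^{-1}$ is H\"older, and its truncated McShane extension serves as $g$.

For $s>1$, the derivatives of $\Gamma$ up to order $\lceil s\rceil\ge2$ are bounded by $C$
on $\cB$. Fix $\bo_0$ and let $\bE_0$ be the orthogonal projection onto the range of the
differential of $\Gamma$ at $\bo_0$. The differential of $\bE_0\Gamma$ at $\bo_0$ has an
inverse of norm at most $C$. By the inverse function theorem, $\bE_0\Gamma$ is injective on
a ball of constant radius $\rho_1$ around $\bo_0$. Its inverse is defined on a ball of
constant radius $\rho_2$ around $\bE_0\Gamma(\bo_0)$, with bounded derivatives up to order
$\lceil s\rceil$. Consider the ball in $\R^D$ of radius $\min\{\rho_2,\rho_1/(2A)\}$ around
$\Gamma(\bo_0)$. There the function $h\circ(\bE_0\Gamma)^{-1}\circ\bE_0$ has bounded $C^s$
norm. By the first part of (ii), it equals $h(\bo)$ at every point $\Gamma(\bo)$ of the
ball. Boundedly many balls of half this radius cover $\Gamma(\cN)$, and a smooth partition
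of unity glues the local functions into $g$. \qed

\pf{Lemma~\ref{lem:risk}}
Consider $N\in\{n,n+1\}$ observations. Put $\bh=(h(\bo_i))_{i\le N}$ and
$\bH=\bI-(\bI+\psi^2\bC)^{-1}$, so that $0\preceq\bH\preceq\bI$. The minimum of the ridge
objective with response $\bh$ equals $\bh^T(\bI-\bH)\bh$. Hence
\[
\bh^T(\bI-\bH)\bh\le\sum_i\{F(\bz_i)-h(\bo_i)\}^2+\|F\|_\HH^2/\psi^2 .
\]
Project the functions $\delta_\theta(\bz_i,\cdot)$ in $\HH$ onto the span of
$\{\delta_\theta(\bz',\cdot):\bz'\in\mathcal Z\}$. This writes $\bC$ as a sum of two
positive semidefinite matrices. The first has rank at most $|\mathcal Z|$, and the second
has trace at most $2\sum_i\min_{\bz'}\{1-\delta_\theta(\bz_i,\bz')\}$. By Weyl's inequality,
this trace bounds the sum of all but the largest $|\mathcal Z|$ eigenvalues of $\bC$. An
eigenvalue $\lambda$ of $\bC$ contributes at most $\min(1,\psi^2\lambda)$ to $\tr\bH$.
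Therefore
\begin{align}\label{eq:quad}
\E\{\bh^T(\bI-\bH)\bh+\tr\bH\}\le N\cR .
\end{align}
The posterior mean of $\xi^2$ is at most $\|\by\|^2/(n-2)$, whose expectation given
$(\bo_i,\bet_i)_i$ is at most $3(A^2+\xi_0^2)$. Given $\xi^2$, the vector
$(f(\bz_i))_{i\le n}$ has posterior mean $\bH\by$ and covariance $\xi^2\bH$. So
\[
n\,\E\!\int\Delta_n\,d\Pi\le\E\big\{\|(\bI-\bH)\bh\|^2+\xi_0^2\tr\bH^2+C\tr\bH\big\}\le Cn\cR .
\]
For $\Delta_G$ we use the leave-one-out method (see \cite{Zhang}) with $N=n+1$. Let
$\hat f_{-i}$ and $V_{-i}$ be computed without observation $i$. Block inversion of
$\bI+\psi^2\bC$ gives
\[
1+V_{-i}(\bz_i)=\frac1{1-H_{ii}},\qquad
\hat f_{-i}(\bz_i)-h(\bo_i)=\frac{\sum_{j\ne i}H_{ij}\epsilon_j-[(\bI-\bH)\bh]_i}{1-H_{ii}} .
\]
Since $V_{-i}\le\psi^2$, we have $(1-H_{ii})^{-1}\le1+\psi^2$ and
$V_{-i}(\bz_i)\le(1+\psi^2)H_{ii}$. Also $\sum_jH_{ij}^2\le H_{ii}$. Averaging over $i$ and
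using exchangeability and \eqref{eq:quad}, we get for a new point $(\bo,\bz)$
\begin{align}\label{eq:loo}
\E\{\hat f(\bz)-h(\bo)\}^2+\E V(\bz)\le C(1+\psi^2)^2\cR .
\end{align}
The function $V$ does not depend on the responses, so the bound on the posterior mean of
$\xi^2$ completes the proof. \qed

\pf{Lemma~\ref{lem:cutoff}}
Constants in this proof do not depend on $\kappa$. Let $\|\cdot\|_t$ be the RKHS norm of
$e^{-t\|\bz-\bz'\|^2}$ on $\R^m$. By \cite{SHS}, an entire function $F$ that is real on
$\R^m$ belongs to this space whenever the following integral is finite, and
\begin{align}\label{eq:fock}
\|F\|_t^2\le(2t/\pi)^m\iint|F(\bx+i\by)|^2e^{-4t\|\by\|^2}\,d\bx\,d\by .
\end{align}
We also need a bound for averages over the bandwidth:
\begin{align}\label{eq:average}
\Big\|\frac1T\int_T^{2T}F_t\,dt\Big\|_\HH^2
\le\frac1{T^2}\int_T^{2T}\frac{\|F_t\|_t^2}{\mu_\theta(t)}\,dt
\le C(T/\theta^2)^\nu e^{\theta^2/(4T)}\sup_{T\le t\le2T}\|F_t\|_t^2 .
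\end{align}
For the first inequality, take finitely many points $\bz_i$ and coefficients $a_i$. Then
\[
\Big|\sum_ia_iF_t(\bz_i)\Big|\le\|F_t\|_t
\Big(\sum_{i,j}a_ia_je^{-t\|\bz_i-\bz_j\|^2}\Big)^{1/2}.
\]
Integrate over $t$, apply the Cauchy--Schwarz inequality with weight $\mu_\theta$, and use
\eqref{eq:matern} and the dual description of the RKHS norm.

\emph{Step 1: a function near one on the tube.} Let $\vol$ be the volume measure on $\cN$
induced by $\bphi$. Define
\[
\begin{array}{lll}
W_t(\bz)=(t/\pi)^{d/2}\displaystyle\int e^{-t\|\bz-\bu(\bo)\|^2}\vol(d\bo),
&T=\kappa^2/R^2,&\text{if }R\le\kappa^2,\\[8pt]
W_t(\bz)=e^{-t\|\bz\|^2},&T=\kappa^5/R^2,&\text{if }R>\kappa^2 .
\end{array}
\]
In the first case, Lemma~\ref{lem:sketch}(i) and (A1) give
$\vol\{\bo:\|\bz-\bu(\bo)\|\le\rho\}\le C\rho^d$ for all $\bz$ and $\rho$. So in both cases
there is a constant integer $N_0\ge2$ with $0\le W_t\le N_0$ for all $t>0$.

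\underline{Claim:} $|W_t(\bz)-1|\le C\kappa$ if $t\in[T,2T]$ and $\bz$ is within distance
$R$ of $\cU$.

In the second case $\|\bz\|\le C+R\le CR/\kappa^2$, so $t\|\bz\|^2\le C\kappa$. In the first
case $t\ge\kappa^{-2}$. For $t\ge1$ we have, uniformly in $\bo_0$,
\[
(t/\pi)^{d/2}\int e^{-t\|\bphi(\bo_0)-\bphi(\bo)\|^2}\vol(d\bo)=1+O(t^{-1/2}).
\]
Indeed, write $\bo$ as $\bw/\sqrt t$ in a chart centered at $\bo_0$. The exponent differs
from its quadratic part by $O(\|\bw\|^3/\sqrt t)$, and the volume density differs from its
value at $\bo_0$ by $O(\|\bw\|/\sqrt t)$. The exponent and its quadratic part are both at
most $-c\|\bw\|^2$, and the region outside the chart contributes $O(t^{d/2}e^{-ct})$.
Applying this estimate at $t(1\pm\kappa)^2$ and using Lemma~\ref{lem:sketch}(i) gives
$|W_t-1|\le C\kappa$ on $\cU$. Finally, $\|\nabla W_t\|\le C\sqrt t\,W_{t/2}\le C\sqrt t$
and $R\sqrt t\le2\kappa$. This proves the claim.

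\emph{Step 2: flattening.} The polynomial $Q_0(w)=w\{(N_0-w)/(N_0-1)\}^{N_0-1}$ maps
$[0,N_0]$ into $[0,1]$, with $Q_0(0)=0$ and $Q_0(1)=1$. We compose it with the
majority-vote polynomial familiar from probability amplification, and set
\[
Q=\sum_{j=\ell}^{2\ell}\binom{2\ell}jQ_0^j(1-Q_0)^{2\ell-j},\qquad
\chi=\frac1T\int_T^{2T}Q(W_t)\,dt .
\]
On $[0,N_0]$ we have $0\le Q\le1$ and $1-Q\le4^\ell(1-Q_0)^\ell$. Hence $0\le\chi\le1$, and
by the claim $\chi\ge1-(C\kappa)^\ell$ on the tube. Moreover,
$Q(w)=\sum_{j=\ell}^{2N_0\ell}a_jw^j$ with $\sum_j|a_j|\le C^\ell$. The absence of powers
below $\ell$ will produce the factor $1/\ell$ in the exponent.

\emph{Step 3: the norm.} Let $\bY\sim N(0,\bI_m/(4t))$. Since $\bL$ has rank at most $D$ and
bounded norm, $\|\bL\bY\|\le C\|\bY'\|$, where $\bY'$ is the projection of $\bY$ on a
subspace of dimension at most $D$. Thus $2\Omega\|\bL\bY\|\le t\|\bY'\|^2+C\Omega^2/t$, and
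\begin{align}\label{eq:mgf}
\E e^{2\Omega\|\bL\bY\|}\le2^{D/2}e^{C\Omega^2/t}.
\end{align}
In the first case, the entire extension of $W_t$ satisfies
$|W_t(\bx+i\by)|\le e^{t\|\by\|^2}W_t(\bx)$. By \eqref{eq:fock} and \eqref{eq:mgf} at
bandwidth $jt$,
\[
\|W_t^j\cdot(q\circ\bL)\|_{jt}^2\le Ce^{C\Omega^2/(jt)}\,
(2jt/\pi)^{m/2}\int_{\R^m}W_t(\bx)^{2j}\,d\bx .
\]
Write $W_t^{2j}$ as an integral over $2j$ points $\bu_1,\dots,\bu_{2j}$ of $\cU$, with mean
$\bar\bu$. Integration over $\bx$ cancels the factor that depends on $m$:
\[
(2jt/\pi)^{m/2}\int W_t^{2j}\,d\bx
=(t/\pi)^{jd}\int e^{-t\sum_i\|\bu_i-\bar\bu\|^2}\,d\vol^{\otimes2j}.
\]
Now $\sum_i\|\bu_i-\bar\bu\|^2\ge\frac14\sum_{i<2j}\|\bu_{i+1}-\bu_i\|^2$. Integrating the
points one at a time and using $W_{t/4}\le N_0$ bounds the right side by
$(t/\pi)^{d/2}\vol(\cN)(2^dN_0)^{2j-1}$.

In the second case, \eqref{eq:fock} gives, for every $t>0$,
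\begin{align}\label{eq:single}
\|e^{-t\|\cdot\|^2}\cdot(q\circ\bL)\|_t^2\le\E|q(\bL\bZ)|^2,
\end{align}
where the real and imaginary parts of $\bZ$ are independent $N(0,\bI_m/(4t))$. By
\eqref{eq:mgf}, this is at most $Ce^{C\Omega^2/t}$, even under the weaker condition
$|q(\bw)|\le e^{\Omega\|\bw\|}$. Every $R\ge1$ belongs to this case.

In both cases we have shown that
$\|W_t^j\cdot(q\circ\bL)\|_{jt}^2\le C^j(1+t^{d/2})e^{C\Omega^2/(jt)}$. Write
$\chi=\sum_ja_j(jT)^{-1}\int_{jT}^{2jT}W_{t/j}^j\,dt$ and apply \eqref{eq:average} to each
term. As $\ell\le j\le2N_0\ell$,
\[
\|\chi\cdot(q\circ\bL)\|_\HH^2\le C^\ell(T/\theta^2)^\nu(1+T^{d/2})
\,e^{C(\Omega^2+\theta^2)/(\ell T)} .
\]
Since $\kappa^5R^{-2}\le T\le R^{-2}$, the lemma follows. \qed

\pf{Lemma~\ref{lem:approx}}
Put $a=\nu+d/2-s>0$ and $\alpha=(a\log2)/C_1$. Fix $\kappa\le1/20$ so small that
$(C_1\kappa)^\alpha\le2^{-(s+1)}$, and work on $\cB$. Let $N=\lceil\log_2(1/r)\rceil$.

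Take a real even Schwartz function $\varkappa$ on $\R^D$ whose Fourier transform equals one
near the origin and vanishes outside the unit ball. Let $g_j$ be the convolution of $g$ with
$2^{jD}\varkappa(2^j\cdot)$. All moments of $\varkappa$ of positive order vanish, so Taylor's
formula gives $\|g-g_j\|_\infty\le C2^{-js}$. Put $q_0=g_0$ and $q_j=g_j-g_{j-1}$. Then
$\|q_j\|_\infty\le C2^{-js}$, and $q_j$ has its spectrum in the ball of radius $2^j$. Such a
function is entire and satisfies \cite[Chapter 3]{Nik}
\begin{align}\label{eq:bern}
|q_j(\bw)|\le\|q_j\|_\infty e^{2^j\|\im\bw\|},\qquad
\|\partial_{\be}^\ell q_j\|_\infty\le2^{j\ell}\|q_j\|_\infty\quad\text{for unit vectors }\be .
\end{align}
Let $\chi_j$, $0\le j\le N$, be the cutoff of Lemma~\ref{lem:cutoff} with parameters
$R_j,\ell_j$. They are chosen below to satisfy
\begin{align}\label{eq:param}
R_j\ge\sqrt v\,2^{(N-j)/2},\qquad \ell_j\ge\alpha(N-j).
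\end{align}
We have $1-\chi_j(\bz)\le(C_1\kappa)^{\ell_j}+1\{\|\bzeta\|>R_j\}$. By \eqref{eq:moments}
with $\gamma=4(s+1)$ and Markov's inequality, the right side has $L^2$ norm at most
$C2^{-(s+1)(N-j)}$. Also
\begin{align}\label{eq:sum}
\sum_{j\le N}2^{-js}2^{-(s+1)(N-j)}\le2\cdot2^{-Ns}\le2r^s .
\end{align}
Let $F^*=\sum_{j\le N}\chi_j\cdot(q_j\circ\bL)$. Since $h(\bo)=g(\bL\bu)$,
\[
|F^*(\bz)-h(\bo)|\le\sum_{j\le N}\|q_j\|_\infty\{1-\chi_j(\bz)\}
+\|g_N-g\|_\infty+C\|\bL\bzeta\|^{s\wedge1}.
\]
By \eqref{eq:sum} and \eqref{eq:moments}, $F^*$ has the required accuracy.

\emph{The case $v\le1$.} Put $\Lambda=1+2^N\sqrt v$, so that $\Lambda\le1+Cb/r$. Take
\[
R_j=\Lambda2^{-j},\qquad \ell_j=\lceil\Lambda+\alpha(N-j)\rceil,\qquad F=F^* .
\]
Then \eqref{eq:param} holds, $\theta$ is of order one, and
$(4^j+\theta^2)R_j^2/\ell_j\le5\Lambda$. Lemma~\ref{lem:cutoff} with $\Omega=2^j$ gives
\[
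\|\chi_j\cdot(q_j\circ\bL)\|_\HH^2\le e^{C\Lambda}\,2^{-2js}\,2^{j(2\nu+d)}\,2^{a(N-j)}
=e^{C\Lambda}\,2^{2aN}\,2^{-a(N-j)} .
\]
Summing the norms yields $\|F\|_\HH^2\le Cr^{-2a}e^{Cb/r}$.

\emph{The case $v>1$.} Take $R_j=\sqrt v\,2^{(N-j)/2}$ and $\ell_j=B_1(2^j+N-j)$, for an
integer constant $B_1\ge\max(\alpha,s+1)$, and set $B_0=2B_1$. Let $\tilde q_j$ be the
Taylor polynomial of $q_j$ at the origin of degree $\ell_j-1$, and put
$F=\sum_{j\le N}\chi_j\cdot(\tilde q_j\circ\bL)$.

We have $\ell_j\le B_12^N\le B_0/r\le1/\sigma\le\sqrt m$. By \eqref{eq:moments}, the
$L^{2\ell_j}$ norm of $1_\cB\|\bL\bz\|$ is therefore at most a constant $C'$ that does not
depend on $B_1$. By \eqref{eq:bern}, for real $\bw$,
\[
|q_j(\bw)-\tilde q_j(\bw)|\le\|q_j\|_\infty\,(e2^j\|\bw\|/\ell_j)^{\ell_j}.
\]
Choose $B_1\ge2eC'$. Then $1_\cB\,(q_j-\tilde q_j)(\bL\bz)$ has $L^2$ norm at most
$C2^{-js}2^{-\ell_j}$. By \eqref{eq:sum}, $1_\cB\,(F-F^*)(\bz)$ has $L^2$ norm at most
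$Cr^s$, so $F$ also has the required accuracy.

For complex $\bw$, apply Cauchy's estimate to $\omega\mapsto q_j(\omega\bw)$ on the circle
$|\omega|=1/R_j$. It gives
\[
|\tilde q_j(\bw)|\le C\ell_jR_j^{\ell_j}e^{2^j\|\bw\|/R_j}.
\]
We use Lemma~\ref{lem:cutoff} with $R_j\ge1$ and $\Omega=2^j/R_j$. Since
$c\le\theta^2R_j^2\le C2^{N-j}$,
\[
\|\chi_j\cdot(\tilde q_j\circ\bL)\|_\HH^2\le C\ell_j^2R_j^{2\ell_j}
\exp\{C\ell_j+C(4^j+2^{N-j})/\ell_j\}\le e^{C2^Nb}.
\]
The last step uses $b\ge\log2$ and
$\ell_j\log R_j\le B_1(2^j+N-j)(b+N-j)\le C2^Nb$. Summing the $N+1$ norms gives
$\|F\|_\HH^2\le e^{Cb/r}\le r^{-2a}e^{Cb/r}$. \qed

\pf{Theorem~\ref{thm:upper}}
First consider one model. Since $s\ge\nu$ and $r\le1$, we have
$\psi^2\le2r^{2s-2\nu}\le2$. We show that $F$ and $\mathcal Z$ in Lemma~\ref{lem:risk} can be
chosen so that
\begin{align}\label{eq:R}
\E(1_\cB\cR)\le C\varepsilon_n^2 .
\end{align}
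If $r=1$, then $\varepsilon_n\ge c$, and it suffices to take $F=0$ and $|\mathcal Z|=1$.

Let $r<1$ and $B\ge B_0$. Take $F$ from Lemma~\ref{lem:approx}, and let $\mathcal Z$ be an
$r$-net of $\cU$ with at most $Cr^{-d}$ points. The bound
$\mu_\theta(t)\le C\theta^{2\nu}t^{-1-\nu}$ and $\nu<1$ give
$1-\delta_\theta(\bz,\bz')\le C(\theta\|\bz-\bz'\|)^{2\nu}$. So the last term of $\cR$
contributes at most $C\psi^2\theta^{2\nu}(r^2+v)^\nu\le Cr^{2s}$. Next,
$(r^2+v)/(1+v)\le r^2+Cb^2$ gives $\psi^{-2}\le Cr^{2\nu-2s}e^{Cb/r}$. Altogether,
\[
\E(1_\cB\cR)\le C\Big(r^{2s}+\sigma^{2(s\wedge1)}+\frac{e^{C_*b/r}}{nr^d}\Big),
\]
where $C_*$ does not depend on $B$. Let $B\ge\max(1,B_0,C_*)$ and $x=bn^{1/(2s+d)}$. Then
$e^{C_*b/r}\le e+x$. Because $2s+d>1$,
\[
nr^{2s+d}\ge\{1+x/\log(e+x)\}^{2s+d}\ge c(e+x).
\]
The third term is thus at most $Cr^{2s}$. Since $\sigma\le r<1$, we have
$r^s+\sigma^{s\wedge1}\le C\varepsilon_n$, and \eqref{eq:R} follows.

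By convexity, the loss of the stack is at most the sum of the losses of the $K$ models,
whatever the weights. On the intersection of the $K$ events $\cB$, apply Markov's inequality,
Lemma~\ref{lem:risk} and \eqref{eq:R}. The complement has probability at most $CKe^{-cm}$.
\qed

\pf{Lemma~\ref{lem:damp}}
Since the weights are convex, it suffices to treat one sketch and take a union bound. Given
$\bS$, we have $\bzeta\sim N(0,(v/m)\bI_m)$. Let $\bzeta_i^\perp$ be the projection of
$\bz_i$ onto a subspace of dimension $m-2d$ orthogonal to $\cU$. These are independent
centered spherical Gaussian vectors. For $C_2$ large, the following hold together with
probability at least $1-C/n$:
\begin{itemize}
\item $\|\by\|^2\le n^2$, and $\|\bS\ba\|^2\le2\|\ba\|^2$ for all $\ba$ in the plane of the
first two coordinates;
\item $\|\bzeta_i^\perp\|^2\ge v/2$ for all $i$;
\item the cosine $\omega_{ii'}$ of the angle between $\bzeta_i^\perp$ and
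$\bzeta_{i'}^\perp$ satisfies $|\omega_{ii'}|\le e^{-(1+b)/2}$ for all $i\ne i'$.
\end{itemize}
This follows from Markov's inequality, \eqref{eq:JL}, the $\chi^2$ tail bound, and
$\PP(|\omega_{ii'}|>x)\le2e^{-(m-2d)x^2/2}$, since $m\ge C_2e^b\log n$. The rest of the
proof is deterministic on this event. Put
\[
J=\Big\lceil\frac{2\log(2n)}{1+b}\Big\rceil,\qquad
\rho_t^2=\max\Big(1,\frac J{tv}\Big),\qquad
\bC_t=\big(e^{-t\|\bz_i-\bz_{i'}\|^2}\big)_{i,i'} .
\]

\emph{Step 1: the smallest eigenvalue.} The use of high-degree terms to bound a kernel
matrix from below is known from \cite{GMMM,DWY}. We need a version that holds at every
bandwidth. Let $\pi_j(i)$ be the probability that a Poisson variable with mean
$2t\|\bzeta_i^\perp\|^2$ equals $j$. Then
\[
e^{-t\|\bzeta_i^\perp-\bzeta_{i'}^\perp\|^2}
=\sum_{j\ge0}\sqrt{\pi_j(i)\pi_j(i')}\;\omega_{ii'}^j .
\]
Each matrix $(\omega_{ii'}^j)$ is positive semidefinite. For $j\ge J$ its off-diagonal
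absolute row sums are at most $1/2$, so it dominates $\bI/2$. The Poisson means are at least
$tv\ge J\rho_t^{-2}$. By stochastic monotonicity,
\[
\sum_{j\ge J}\pi_j(i)\ge e^{-J}(J\rho_t^{-2})^J/J!\ge e^{-J}\rho_t^{-2J}.
\]
The matrix $\bC_t$ is the entrywise product of
$(e^{-t\|\bzeta_i^\perp-\bzeta_{i'}^\perp\|^2})$ and a positive semidefinite matrix with
unit diagonal. By the Schur product theorem,
\begin{align}\label{eq:lmin}
\lambda_{\min}(\bC_t)\ge\tfrac12e^{-J}\rho_t^{-2J}\qquad\text{for all }t>0 .
\end{align}

\emph{Step 2: the Fourier coefficient of the kernel.} For two independent new points, and
with $\bS$ fixed, put
\[
\lambda(t)=\E\big\{e^{-t\|\bz-\bz'\|^2}\cos(\ell o_1)\cos(\ell o_1')\big\},\qquad
\bar t=\frac t{1+4tv/m}.
\]
Integrating out the noise replaces the kernel by
$(1+4tv/m)^{-m/2}e^{-\bar t\|\bu-\bu'\|^2}$. The prefactor is at most $e^{-2\bar tv}$,
because $\log(1+x)\ge x/(1+x)$. In the integral against $e^{i\ell o_1}$, shift $o_1$ to
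$o_1+ia$ with $a>0$. This is allowed since the integrand is entire and periodic. The
imaginary part of $\bphi(\bo)$ then has norm $\sinh a$ and lies in the first coordinate
plane, so $\|\im\bu\|^2\le2\sinh^2a$. Hence
\[
\lambda(t)\le\exp\{-\ell a+2\bar t(\sinh^2a-v)\}.
\]
Choose $\sinh a=\rho_t\sqrt v$, so that $2\bar t(\sinh^2a-v)\le2J$. By concavity of the
logarithm,
\[
a\ge\log(1+\rho_t\sqrt v)\ge b+\frac{\sqrt v}{1+\sqrt v}\log\rho_t
\ge b+\frac b{1+b}\log\rho_t .
\]
For $C_2$ large, the assumption $\ell b\ge C_2(b+\log n)$ implies $\ell b/(1+b)\ge2J$.
Together with \eqref{eq:lmin}, this gives
\begin{align}\label{eq:ratio}
\lambda(t)\le e^{2J-\ell b}\rho_t^{-2J}\le2e^{3J-\ell b}\lambda_{\min}(\bC_t)
\qquad\text{for all }t>0 .
\end{align}
At $t=0$, both $\lambda(t)$ and $\lambda_{\min}(\bC_t)$ vanish.

\emph{Step 3: mixing.} Let $\mu$ be any finite measure and $\bC_\mu=\int\bC_t\,\mu(dt)$. If
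$\mu$ is concentrated at zero, then $\hat f$ is constant and its Fourier coefficient
vanishes. Otherwise $\lambda_{\min}(\bC_\mu)\ge\int\lambda_{\min}(\bC_t)\,\mu(dt)>0$. In the
RKHS of the mixed kernel, the functional $f\mapsto\int f(\bS\bx)\cos(\ell o_1)\,dG$ has
squared norm $\int\lambda\,d\mu$. The function $\hat f$ has squared norm
\[
\by^T(\bI+\bC_\mu)^{-1}\bC_\mu(\bI+\bC_\mu)^{-1}\by\le n^2/\lambda_{\min}(\bC_\mu).
\]
By \eqref{eq:ratio}, the squared Fourier coefficient of $\hat f$ is at most
$2n^2e^{3J-\ell b}$. Since $J\le C\log n$, this is at most $e^{-\ell b/2}$ for $C_2$ large.
The bound does not involve $\mu$. \qed

\pf{Theorem~\ref{thm:lower}}
Write $\|\cdot\|_G$ for the $L^2(G)$ norm. The stacked posterior is symmetric about
$\tilde f$. At least one of $\bar f$ and $2\tilde f-\bar f$ is as far from $h$ as
$\tilde f$ is, so
\begin{align}\label{eq:sym}
\Pi\big(\Delta_G\ge\|\tilde f-h\|_G^2\mid\cD\big)\ge1/2 .
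\end{align}
We treat the three terms of $\underline\varepsilon_n$, each truncated at one, separately.
For the largest of them we need a function $h$ for which $\|\tilde f-h\|_G$ exceeds a
constant times that term with probability at least $1/2$.

\emph{The first term.} The function $\hat h(\bo)=\E_{\bet}\tilde f(\bphi(\bo)+\bet)$ is a
randomized estimator based on $(\bo_i,y_i)_{i\le n}$, and
$\|\hat h-h\|_G\le\|\tilde f-h\|_G$ by Jensen's inequality. Stone's lower bound
\cite{Stone} states that, for some $c>0$, the infimum over estimators of the supremum over
a H\"older ball of $\PP(\|\hat h-h\|_2\ge cn^{-s/(2s+d)})$ tends to one. It is proved with
functions supported in a cube, so it applies to the torus.

\emph{The third term.} Let $\bE$ be the orthogonal projection onto the sum of the row spaces
of the $K$ sketches. Given the data and the sketches, $\tilde f(\bx)$ is a function of
$\bE\bx$. The law of $\bE$ is rotation invariant and its rank is at most $Km$. By Markov's
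inequality, the first two coordinate vectors satisfy
$\|\bE\be_1\|^2+\|\bE\be_2\|^2\le8Km/p$ with probability at least $3/4$.

Let $\bo^+$ be $\bo$ with $o_1$ increased by $\varpi=\min(1,\sqrt{v/m})/\sqrt{8K}$. On the
above event, $\|\bE\{\bphi(\bo)-\bphi(\bo^+)\}\|\le\tau$. By Pinsker's inequality, the laws
of $\bE\bx$ given $\bo$ and given $\bo^+$ are within $1/2$ in total variation. For every
real $x$,
\[
\{x-h(\bo)\}^2+\{x-h(\bo^+)\}^2\ge\tfrac12\{h(\bo)-h(\bo^+)\}^2 .
\]
Integrate this against the minimum of the two laws, and then over the uniform $\bo$. We
obtain
\begin{align}\label{eq:floor}
\|\tilde f-h\|_G^2\ge\tfrac18\int\{h(\bo)-h(\bo^+)\}^2\,dG .
\end{align}
The functions $h_j(\bo)=c_0j^{-s}\cos(jo_1)$, $j\ge1$, lie in the unit ball of $C^s$ for a
small constant $c_0$. For $h_j$ the right side equals $c_0^2j^{-2s}\{1-\cos(j\varpi)\}/8$.
Take $j=1$ if $s\ge1$, and $j=\lceil1/\varpi\rceil$ if $s<1$. This gives
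$\|\tilde f-h_j\|_G\ge c\varpi^{s\wedge1}$.

\emph{The second term.} If $b<1/n$, this term is smaller than the first. Suppose next that
$m<C_2(1+\sqrt v)\log n$. The inequality $\log^2(1+x)\le x^2/(1+x)$ gives
$v/m\ge b^2/(C_2\log n)$, so the truncated second term is at most a constant times the
truncated third term.

In the remaining case, take $\ell=\lceil C_3(1+b^{-1}\log n)\rceil$ with
$C_3=\max(C_2,8s+4)$, and $h=h_\ell$. For large $n$ we have $\ell\le n^2$ and
$e^{-\ell b/4}\le n^{-2s-1}\le\ell^{-s}/n$. By Lemma~\ref{lem:damp}, with probability at
least $1-CK/n$,
\[
\|\tilde f-h_\ell\|_G\ge\Big|\int(\tilde f-h_\ell)\cos(\ell o_1)\,dG\Big|
\ge\Big(\frac{c_0}2-\frac1n\Big)\ell^{-s}\ge c\min(1,b/\log n)^s .
\]
This completes the proof. \qed

\pf{Theorem~\ref{thm:iff}}
(a) By convexity it suffices to treat one model. Take $\kappa=1/20$, so that
$\PP(\cB)\to1$, and fix $\rho\in(0,1)$. On $\cB$, Lemma~\ref{lem:sketch} shows that
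$h(\bo)e^{\theta\|\bu(\bo)\|^2}$ is a uniformly bounded and uniformly $(s\wedge1)$-H\"older
function of $\bL\bu(\bo)$, which lies in a fixed ball. Extend it to that ball. By the
Arzel\`a--Ascoli and Weierstrass theorems, it is within $\rho$ of a polynomial $q$ from a
finite list that does not depend on $n$.

Put $F(\bz)=e^{-\theta\|\bz\|^2}q(\bL\bz)$. By \eqref{eq:single},
$\|F\|_\HH^2\le C_\rho(1+\theta^{-C_\rho})=o(n)$. Since $e^{-\theta\|\bz\|^2}$ is
$\sqrt\theta$-Lipschitz,
\[
|F(\bz)-h(\bo)|\le\rho+|q(\bL\bz)-q(\bL\bu)|+C\sqrt\theta\,\|\bzeta\| .
\]
On $\cB$ the last two terms tend to zero in $L^2$, by \eqref{eq:moments}, $\sigma\to0$ and
$\theta v\to0$. Let $\mathcal Z$ be a $\rho$-net of $\cU$ with at most $C\rho^{-d}$ points.
Then $\min_{\bz'\in\mathcal Z}\{1-\delta_\theta(\bz,\bz')\}\le2\theta(\rho^2+\|\bzeta\|^2)$.
So $\limsup_n\E(1_\cB\cR)=O(\rho^2)$. As $\rho$ is arbitrary, Lemma~\ref{lem:risk} and
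Markov's inequality give consistency.

(b) By \eqref{eq:sym}, consistency forces $\|\tilde f-h\|_G\to0$ in probability. If $v/m$
stayed bounded away from zero along a subsequence, so would $\varpi\in(0,1)$ and the right
side of \eqref{eq:floor}. Hence $v/m\to0$, and $\tau^2\le v/m\to0$.

Suppose that $b\ge\alpha\log n$ along a subsequence, for some $\alpha>0$. Then eventually
$m\ge v\ge C_2(1+\sqrt v)\log n$, and Lemma~\ref{lem:damp} applies with the fixed frequency
$\ell=\lceil C_2(1+1/\alpha)\rceil$. So $\int\tilde f\cos(\ell o_1)\,dG\to0$ in probability.
But $\int e^{\cos o_1}\cos(\ell o_1)\,dG$ is the modified Bessel value $I_\ell(1)>0$. This
contradiction shows that $b=o(\log n)$, which is the last part of \eqref{eq:iff}. \qed

\pf{Theorem~\ref{thm:adapt}}
If $v>n$, then $\varepsilon_n\ge c$ and there is nothing to prove. Otherwise the values
$\theta,\psi^2$ in Theorem~\ref{thm:upper} lie in $[1/n,1]$, so some model $k$ of the grid
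satisfies \eqref{eq:R}. Let $\mathrm{KL}=\iint p_0\log(p_0/p_k)\,dy\,dG$.

\emph{Step 1: the weights.} We use the argument of Barron and Cover \cite{BC}, conditionally
on $\cD$ and the sketches. For nonzero $\bw\in\{0,1/n,\dots,1\}^K$, put
\[
\mathcal A(\bw)=\iint\sqrt{p_0p_{\bw}}\,dy\,dG,\qquad
Z_{\bw}=\mathcal A(\bw)^{-n}\prod_{i=1}^n
\Big\{\frac{p_{\bw}(y_i'\mid\bx_i')}{p_0(y_i'\mid\bo_i')}\Big\}^{1/2}.
\]
Each $Z_{\bw}$ has mean one. Let $\bw'$ be $\hat{\bw}$ rounded up to this grid. By Jensen's
inequality, $\E\log Z_{\bw'}\le K\log(n+1)$. The score of $p_{\bw'}$ is at least that of
$p_{\hat{\bw}}$, and hence at least that of $p_k$. Therefore
\[
\E\{-2\log\mathcal A(\bw')\}\le\mathrm{KL}+2K\log(n+1)/n .
\]
Also $d_H^2(p_0,p_{\bw'})\le2+K/n-2\mathcal A(\bw')\le K/n-2\log\mathcal A(\bw')$ and
$d_H^2(p_{\bw'},p_{\hat{\bw}})\le K/n$. Since $d_H^2(p_0,p_{\hat{\bw}})\le2$, its conditional
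mean is at most $C\{\min(1,\mathrm{KL})+K\log n/n\}$. As $K\le C\log^2n$, the second term is
at most $C\varepsilon_n^2$.

\emph{Step 2: the selected model.} With $\bH$ as in the proof of Lemma~\ref{lem:risk}, put
$\varrho=\by^T(\bI-\bH)\by/(n\xi_0^2)$. The density $p_k$ is the posterior mixture of
$N(f(\bz),\xi^2)$, and $\xi^2=n\varrho\xi_0^2/\chi_n^2$ under the posterior. Convexity of
the divergence and $\E\log(n/\chi_n^2)\le2/(n-2)$ give
\[
2\,\mathrm{KL}\le\log\varrho+\frac1\varrho-1+\frac2{n-2}
+\int\Big[\frac{\{\hat f(\bz)-h(\bo)\}^2}{\varrho\xi_0^2}+V(\bz)\Big]dG .
\]
Use $\log\varrho+1/\varrho-1\le(\varrho-1)^2/\varrho$, and consider $\varrho<1/2$ and
$\varrho\ge1/2$ separately. Then
\[
\min(1,\mathrm{KL})\le C\Big[\min\{1,(\varrho-1)^2\}+\frac1n
+\int\{(\hat f-h)^2+V\}\,dG\Big].
\]
Given $\bS^{(k)}$, the integral has mean at most $C\cR$ by \eqref{eq:loo}. Next,
\[
n\xi_0^2\varrho-\|\beps\|^2=\bh^T(\bI-\bH)\bh+2\beps^T(\bI-\bH)\bh-\beps^T\bH\beps .
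\]
Given the design, the absolute value of the right side has mean at most
$C\{1+\bh^T(\bI-\bH)\bh+\tr\bH\}$. The variable $\|\beps\|^2/(n\xi_0^2)$ has mean one and
variance $2/n$. By \eqref{eq:quad} and the inequality $\min\{1,(x+x')^2\}\le2x^2+2|x'|$,
\[
\E\big[\min\{1,(\varrho-1)^2\}\mid\bS^{(k)}\big]\le C(\cR+1/n).
\]
Taking expectations on $\cB$ and using \eqref{eq:R} gives
$\E\min(1,\mathrm{KL})\le C(\varepsilon_n^2+e^{-cm})$. \qed

\end{document}
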